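# A SHORT PROOF OF THE NORMALIZATION THEOREM FOR BLIND SIGNAL EXTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the normalization theorem of Cruces and Durán. This theorem bounds from below the normalized Rényi entropies, of orders zero and one, of a linear mixture of independent real sources with densities. The main step shows that, after a source and the output are Gaussianized, their correlation is at least the exponential of a difference of entropies. Bessel's inequality then yields the scalar entropy power inequality, so this result does not have to be quoted. No smoothness, positivity or moment conditions are imposed on the densities.

## 1. INTRODUCTION

Blind signal extraction seeks to recover one independent source from several observed mixtures. Many of its criteria, like those of independent component analysis [1], rely on the fact that mixing increases a suitably normalized entropy.

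Donoho [2] developed this principle for Shannon's entropy, and a version for the measure of the support was given in [3]. In [4], Cruces and Durán brought both criteria into a single theorem that admits a large family of normalizations. Their proof rests on the entropy power inequality (EPI) and the Brunn–Minkowski inequality, which they obtain as limits of the sharp Young inequality and its reverse form.

The difficulty lies in the EPI, which is equivalent to a special case of the theorem. Its classical proofs integrate an inequality for Fisher information along the heat flow [5], or use the sharp Young inequality [6]. The simplest earlier proof that we know, and the closest to ours, is Rioul's transport argument [7], which Rioul and Zamir applied to source extraction in [8]. It writes regularized sources as functions of Gaussian variables, rotates these variables, and conditions on one of the rotated coordinates.

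In this paper we keep from [7] the idea of a monotone Gaussian change of variable, but we apply it to the output as well. Each source can then be treated separately, by one integration by parts and Jensen's inequality, and the resulting bounds add up by orthogonality. To our knowledge this argument is new. For the order zero we adapt a classical translation argument. We also prove the two corollaries stated without proof in [4], making explicit a necessary restriction on Gaussian sources.

## 2. SIGNAL MODEL AND NOTATION

Let $\mathbf S=[S_1,\dots,S_N]^T$ be a vector of independent real sources with densities. The observations are $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is invertible. A vector $\mathbf u\neq\mathbf 0$ produces the output

$$Y=\mathbf u^T\mathbf X=\sum_{j=1}^N g_jS_j,\qquad \mathbf g=\mathbf A^T\mathbf u. \tag{1}$$

We call the $j$-th source *active* if $g_j\ne0$. The $i$-th source is extracted when $\mathbf u$ is proportional to $\mathbf a_i^-$, the $i$-th column of $\mathbf A^{-T}$.

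For a real random variable $U$ with density $f_U$, the Rényi entropies of orders zero and one are

$$h_0(U)=\log\mu\{f_U>0\},\qquad h_1(U)=-E[\log f_U(U)], \tag{2}$$

where $\mu$ is Lebesgue measure. Infinite values are allowed, and writing $h_1(U)$ presupposes that the expectation exists in $[-\infty,\infty]$. Both entropies satisfy $h_r(cU)=h_r(U)+\log|c|$ for $c\neq0$.

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, with $\varphi(\pm\infty)=0$. If $P_U$ is the distribution function of $U$, we put

$$\psi_U=\Phi^{-1}\circ P_U:\ \mathbf R\to[-\infty,\infty]. \tag{3}$$

Since $P_U$ is continuous, $P_U(U)$ is uniform and $\psi_U(U)$ is standard Gaussian. We call $\psi_U(U)$ the *Gaussianization* of $U$.

The open interval $I_U=\{0<P_U<1\}$ contains $U$ almost surely. On this interval $\psi_U$ is a smooth function of the absolutely continuous function $P_U$. It is therefore an indefinite integral of

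$$\psi_U'=\frac{f_U}{\varphi(\psi_U)}. \tag{4}$$

We set $\psi_U'=0$ outside $I_U$.

## 3. CORRELATION INEQUALITIES AND RÉNYI'S ENTROPIES

The following lemma is the main step of the proof. It compares one term of a sum with the whole sum.

**Lemma 1 (Correlation bound)** *Let $Y=U+V$, where $U$ and $V$ are independent and $U$ has a density. Assume that $h_1(U)>-\infty$ and $h_1(Y)<\infty$. Then both entropies are finite, and the Gaussianizations $Z=\psi_U(U)$ and $W=\psi_Y(Y)$ satisfy*

$$E[ZW]\ \ge\ e^{h_1(U)-h_1(Y)}. \tag{5}$$

**Proof:** The events $\{Z>\psi_U(t)\}\subset\{U>t\}$ have the same probability. Hence

$$E[Z\,1_{\{U>t\}}]=\int_{\psi_U(t)}^\infty z\varphi(z)\,dz=\varphi(\psi_U(t)). \tag{6}$$

Since $E|ZW|\le1$, for almost every value $v$ of $V$ we have $E|Z\psi_Y(U+v)|<\infty$, and also $U+v\in I_Y$ almost surely. Fix such a $v$, and any $c$ with $c+v\in I_Y$. Then

$$\psi_Y(U+v)-\psi_Y(c+v)=\int\big(1_{\{U>t\}}-1_{\{c>t\}}\big)\,\psi_Y'(t+v)\,dt .$$

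Multiply by $Z$ and take expectations. Fubini's theorem applies because the integrand does not change sign with $t$ and the resulting left-hand side is integrable. From (6) and $E[Z]=0$ we get

$$E[Z\psi_Y(U+v)]=\int\varphi(\psi_U(t))\,\psi_Y'(t+v)\,dt\ \ge\ E\left[\frac{\varphi(Z)}{f_U(U)}\,\psi_Y'(U+v)\right], \tag{7}$$

where the inequality only discards the set $\{f_U=0\}$. Averaging over $v$, and using (4) and Jensen's inequality, gives

$$E[ZW]\ \ge\ E\left[\frac{\varphi(Z)}{\varphi(W)}\,\frac{f_Y(Y)}{f_U(U)}\right]\ \ge\ \exp E\left[\log\frac{\varphi(Z)}{\varphi(W)}+\log\frac{f_Y(Y)}{f_U(U)}\right]. \tag{8}$$

The first logarithm equals $(W^2-Z^2)/2$ and has mean zero. The second has mean $h_1(U)-h_1(Y)$, which by hypothesis is well defined in $(-\infty,\infty]$. This proves (5). Since $E[ZW]\le1$, both entropies are finite. $\square$

The equality in (7) is an integration by parts, in the form of Hoeffding's covariance identity [9]. We now add the contributions of all the terms.

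**Lemma 2 (Superadditivity)** *Let $r\in\{0,1\}$ and $Y=U_1+\dots+U_n$, where the $U_j$ are independent and have densities. Assume that $h_r(U_j)>-\infty$ for all $j$ and that $h_r(Y)<\infty$. Then all these entropies are finite, and*

$$\sum_{j=1}^n\rho_j^{\,1+r}\le1,\qquad\text{where }\ \rho_j=e^{h_r(U_j)-h_r(Y)}. \tag{9}$$

**Proof:** *Order one.* Let $Z_j$ and $W$ be the Gaussianizations of $U_j$ and $Y$. By Lemma 1, the entropies are finite and $E[Z_jW]\ge\rho_j$. The $Z_j$ are independent standard Gaussian variables, hence orthonormal. As in Bessel's inequality,

$$0\ \le\ E\Big[\Big(W-\sum_j\rho_jZ_j\Big)^2\Big]=1-2\sum_j\rho_jE[Z_jW]+\sum_j\rho_j^2\ \le\ 1-\sum_j\rho_j^2. \tag{10}$$

*Order zero.* We use the translation proof of the Brunn–Minkowski inequality on the line (see [10]), taking care of null sets. Let $A$, $B$ and $C$ be the sets where the densities of two independent variables $U$, $V$ and of their sum are positive. By induction, it is enough to show that $\mu(C)\ge\mu(A)+\mu(B)$.

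Since $U+V\in C$ almost surely, $a+b\in C$ for almost every $(a,b)\in A\times B$. By Fubini's theorem, $C$ contains $a+B$ up to a null set for almost every $a\in A$. Likewise, it contains $A+b$ up to a null set for almost every $b\in B$. For such $a$ and $b$, splitting $C$ at the point $a+b$ gives

$$\mu(C)\ \ge\ \mu\big(A\cap(-\infty,a)\big)+\mu\big(B\cap(b,\infty)\big).$$

Let $a$ tend to the supremum of its admissible values, and $b$ to the infimum of its admissible values. The right-hand side tends to $\mu(A)+\mu(B)$. $\square$

For $r=1$, inequality (9) is the EPI. The proof in [7] first reduces to continuous positive densities, by adding Gaussian noise and invoking a theorem on the continuity of entropy under finite variance. It then uses the change-of-variable formula for entropy, the rotation invariance of Gaussian vectors, and conditional entropy. None of these steps is needed above. In particular, we never differentiate the inverse of $\psi_U$, which jumps at the gaps of the support, so no regularization is required. The proof in [7] also covers random vectors. Ours treats the scalar case, which is the one that the theorem concerns.

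Orthogonality is also used in the proofs based on Fisher information [5, 11, 12]. There it is applied to score functions, and an integration along the heat flow is needed to return to entropies. Lemma 1 gives the entropies directly.

## 4. NORMALIZATION THEOREM AND EXTRACTION CRITERIA

Let $F(\mathbf u,\mathbf X)$ be a normalizing function. Following [4], set $d_j=F(\mathbf a_j^-,\mathbf X)$ when this number is nonzero, and $d_j=\epsilon\ne0$ otherwise. Define

$$\mathbf D=\operatorname{diag}(d_1,\dots,d_N),\qquad H_j=h_r(d_j^{-1}S_j),\qquad \Omega_r=\{i:H_i=\min_jH_j\}.$$

The next statement is Theorem 2 of [4].

**Theorem 1 (Normalization)** *Let $r\in\{0,1\}$ and $\beta\ge1+r$. Suppose that*

$$F(\mathbf u,\mathbf X)\le\|\mathbf{Dg}\|_\beta,\quad\text{with equality when }\mathbf u\propto\mathbf a_i^-,\ i\in\Omega_r. \tag{11}$$

*Then, whenever both sides are defined in $[-\infty,\infty]$,*

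$$h_r(Y)-\log F(\mathbf u,\mathbf X)\ \ge\ \sum_{j=1}^Nw_j\,h_r(d_j^{-1}S_j),\qquad w_j=\left|\frac{g_jd_j}{\|\mathbf{Dg}\|_\beta}\right|^\beta. \tag{12}$$

*Terms of zero weight are omitted. For $\beta=\infty$ the weights are understood as their limits, which are uniform on the indices that maximize $|g_jd_j|$.*

**Proof:** Let $\beta<\infty$, and let $j$ run over the active sources. There is nothing to prove if $h_r(Y)=\infty$ or some $H_j=-\infty$. Otherwise Lemma 2 applies to $U_j=g_jS_j$, and the scaling rule gives

$$\frac1\beta\log\frac{\rho_j^\beta}{w_j}=H_j+\log\|\mathbf{Dg}\|_\beta-h_r(Y).$$

The weights add up to one. As in [4], we finish with the concavity of the logarithm:

$$\sum_jw_jH_j+\log\|\mathbf{Dg}\|_\beta-h_r(Y)=\frac1\beta\sum_jw_j\log\frac{\rho_j^\beta}{w_j}\ \le\ \log\|\boldsymbol\rho\|_\beta\ \le\ 0. \tag{13}$$

The last step holds because $\|\boldsymbol\rho\|_\beta\le\|\boldsymbol\rho\|_{1+r}\le1$ by (9). Together with (11), this proves (12).

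For $\beta=\infty$, we use $h_r(Y)\ge h_r(g_jS_j)$, which follows from Lemma 1 when $r=1$ and from Lemma 2 when $r=0$. If $w_j>0$, its right-hand side equals $H_j+\log\|\mathbf{Dg}\|_\infty$. Averaging with the weights $w_j$ and using (11) gives (12). $\square$

The proof of the theorem is now complete. The same inequalities also identify the minimizers, which are the subject of the two corollaries of [4].

**Corollary 1 (Minimum support and minimum entropy criteria)** *Under the hypotheses of Theorem 1, assume that all the $H_j$ are finite. Over the vectors $\mathbf u$ with $F(\mathbf u,\mathbf X)>0$, the minimum of $h_r(Y)-\log F(\mathbf u,\mathbf X)$ equals $\min_jH_j$. It is attained at the extraction of any source with index in $\Omega_r$. There are no other minimizers if one of the following conditions holds:*

*(a) $\beta>1+r$;*

*(b) $\Omega_r$ has only one element;*

*(c) $r=1$ and at most one source with index in $\Omega_1$ is Gaussian.*

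**Proof:** The entropy $h_1(Y)$ always exists here. Indeed, $f_Y$ is an average of translates of the density of an active term, and $t\log^+t$ is convex, so $\int f_Y\log^+f_Y<\infty$. The lower bound now follows from (12), and its attainment follows from the equality in (11).

Consider a minimizer. If only one source is active, (12) shows that its index belongs to $\Omega_r$. Suppose that at least two are active, so that $0<\rho_j<1$ for each of them by (9). If $\beta>1+r$, including $\beta=\infty$, then $\|\boldsymbol\rho\|_\beta<1$ and the preceding proof makes (12) strict, which is impossible. Hence $\beta=1+r$. By (12) and (13), all active indices belong to $\Omega_r$ and $\sum_j\rho_j^{1+r}=1$. This settles (a) and (b).

For $r=1$, inequality (10) now forces $W=\sum_j\rho_jZ_j$ almost surely. For a variable $U$ with a density, let $Q_U(z)=\inf\{t:P_U(t)\ge\Phi(z)\}$. This function is finite, nondecreasing and left-continuous, and $U=Q_U(\psi_U(U))$ almost surely. Therefore

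$$Q_Y\Big(\sum_j\rho_jz_j\Big)=\sum_jQ_{U_j}(z_j) \tag{14}$$

for almost every $\mathbf z$. Approaching any point from below in every coordinate shows that (14) holds everywhere.

Put $q(t)=Q_Y(t)-Q_Y(0)$. Setting all coordinates but one to zero gives $Q_{U_j}(z)=Q_{U_j}(0)+q(\rho_jz)$. Setting all but two to zero then gives $q(s+t)=q(s)+q(t)$. A monotone additive function is linear, so every $Q_{U_j}$ is affine and every active source is Gaussian. This contradicts (c). $\square$

The last part of this proof recovers the equality case of the scalar EPI. For arbitrary densities of finite entropy, that case has been established through the heat flow; see [13] and the references there.

## 5. EXAMPLES

Two examples in closed form show that the bounds are sharp and that the conditions in Corollary 1 cannot simply be dropped.

First, take two standard Gaussian sources, with $r=1$, $\beta=2$ and $F=\sigma_Y$, the standard deviation of the output. For $U=g_jS_j$, the ratio inside the middle expectation in (8) is the constant $|g_j|/\|\mathbf g\|_2$, and (5) is an equality. The criterion equals $\frac12\log(2\pi e)$ for every $\mathbf u$. Thus the uniqueness claim in Corollary 1 of [4] needs a restriction on Gaussian sources when $\beta=2$, as the signal model of that paper suggests.

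Second, take two sources uniform on $[0,1]$, with $r=0$, $\beta=1$ and $F=|E[Y]|$. Then $d_1=d_2=1/2$ and $H_1=H_2=\log2$. For all $g_1,g_2>0$, the support of $Y$ has measure $g_1+g_2$, so the criterion takes its minimum value $\log2$ although no source is extracted.

## 6. CONCLUSIONS

We have proved the normalization theorem of [4] for both orders, for every $\beta\ge1+r$, and for arbitrary independent real sources with densities, whenever its two sides are defined. The order one reduces to a bound on the correlation of two Gaussianized variables, followed by the expansion of a square. The order zero reduces to two translations. The same square shows that, for finite source entropies, a mixture of several sources can minimize the normalized Shannon entropy only if all of them are Gaussian.
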